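# Exact Minimal Dual Function Momentum Has the Universal Tail Exponent n − 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal dual function principle was recently proposed for choosing the momentum of the randomized sparse Kaczmarz method from inexact data. It has been analyzed only after the dual function is replaced by a quadratic majorant. We ask whether the principle itself has a finite convergence horizon. For independent noisy equations in $\mathbb R^n$, $n\ge3$, we prove that the long-run error has a power-law tail of exponent exactly $n-2$, even when the noise is bounded. The exponent is the same for every positive Lipschitz row density and every sparsity parameter. In particular, the mean-square horizon is finite if and only if $n\ge5$. The same threshold governs large finite systems. For Gaussian equations and a memory of $\ell$ steps, we find a Student law with $n-2\ell$ degrees of freedom, and we show that the iterates diverge once $\ell\ge n/2$.

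## 1 Introduction

Row-action methods solve $Ax=b$ by visiting one equation at a time. On noisy data they are judged by their convergence horizon, the error that remains after many iterations. We consider the regularized Basis Pursuit problem

$$\min_{x\in\mathbb R^n} f(x):=\lambda\|x\|_1+\tfrac12\|x\|^2\quad\text{s.t.}\quad Ax=b,\tag{1.1}$$

where $\lambda\ge0$ and $A\in\mathbb R^{m\times n}$ has unit rows $a_i^T$. Its solution is denoted by $\hat x$.

Suppose that only $\tilde b=b+r$ is known. Zhang, Zeng, Wang and Zhang [1] work with the perturbed dual function $\tilde\Psi(y)=f^*(A^Ty)-\langle y,\tilde b\rangle$ and the heavy ball iteration

$$y_{k+1}=y_k-\alpha_ke_{i_k}\nabla_{i_k}\tilde\Psi(y_k)+w_k(y_k-y_{k-1}),\qquad x_{k+1}=\nabla f^*(A^Ty_{k+1}).\tag{1.2}$$

Their minimal dual function principle is the rule

$$(\alpha_k,w_k)\in\arg\min_{(\alpha,w)}\tilde\Psi(y_{k+1}).\tag{1.3}$$

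The algorithm RaSK-MM of [1] does not solve (1.3). It minimizes a quadratic majorant of $\tilde\Psi$ with curvature $\|A\|_2^2+2\gamma$, and the horizon bound of [1] concerns that majorant. Yet (1.3) is a convex problem in two variables and has no tuning parameter. For $\lambda=0$ it can be solved in $O(n)$ operations. This raises a natural question:

*Does the minimal dual function principle itself have a finite horizon?*

The difficulty is that exact minimization carries the error along the last step into the next step, multiplied by the cotangent of the angle between that step and the new row. For coherent rows this multiplier can be very large. One might therefore expect stability to depend on coherence. We show that the threshold depends only on the dimension.

Our contributions are as follows.

(a) For independent equations, the $p$-th moment of the error decays linearly to a finite horizon if $p<n-2$. It grows at least exponentially if $p>n-2$ (Theorem 4.1).

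(b) In the long run, the error exceeds $t$ with probability of order $t^{-(n-2)}$. When the error along the momentum direction is large, that direction is asymptotically uniform on the sphere, however anisotropic the rows are (Theorem 4.2).

(c) The threshold $n-2$ persists for a fixed system with many random rows, with a small angle tolerance on the stable side (Theorem 4.3). In every dimension $n\ge3$ there are also finite systems on which the mean-square error of (1.3) grows exponentially (Corollary 4.1).

(d) For Gaussian equations with noise variance $\delta^2$, $\lambda=0$ and $\ell$ remembered steps, the mean-square horizon is exactly $n\delta^2/(n-2\ell-2)$ when $n>2\ell+2$. The iterates diverge in probability when $2\ell\ge n$ (Theorem 5.1).

### 1.1 The related work

#### 1.1.1 Kaczmarz methods with adaptive momentum

The randomized Kaczmarz method and its sparse variant RaSK converge linearly on exact data and have a finite horizon on noisy data [2, 3, 4]. Zeng, Han, Su and Xie [5] and Lorenz and Winkler [6] choose the momentum by minimizing the error, and Rieger [7] minimizes over several earlier iterates. These three analyses assume consistency. For $\lambda=0$, a momentum step of (1.3) is the single-row step of [5], and of BK-REM in [6], evaluated with $\tilde b$.

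The guarantees for noisy data that we know of concern more conservative rules. They use a majorant [1], prescribed parameters [8], or safeguards built from known noise levels [9]. To our knowledge, neither a horizon bound nor an instability result was available for (1.3).

#### 1.1.2 Heavy tails of random recursions

Power laws for random affine recursions go back to Kesten [10] and Goldie [11]. They have been established for stochastic gradient descent [12, 13, 14], with an approximate version for finite data sets [15]. There the exponent is defined implicitly and varies with the step size and the data distribution.

Here a Jacobian identity fixes the exponent. A related change of variables appears for moment Lyapunov exponents of stochastic flows in the work of Baxendale and Stroock [16]. We borrow the form of the tail constant from [11]. We also use the idea of treating the tail as an invariant measure [17] and a classical argument of Choquet–Deny type [18]. The distributional identity behind Section 5 is known from beta recursions [19] and Student autoregressions [20]. The new point there is that the Kaczmarz iteration reduces to it.

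### 1.2 Organization

Section 2 fixes the notation and the measurement model. Section 3 derives the exact method and its key identity. Section 4 proves the main results. Section 5 solves the Gaussian case with longer memory, and Section 6 concludes.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $P_x$ for the orthogonal projection onto $\mathbb Rx$, and $\mathbb E_k$ for expectation given the first $k$ sampled equations. Recall that $f^*=\frac12\|\mathcal S_\lambda(\cdot)\|^2$ and $\nabla f^*=\mathcal S_\lambda$, where $\mathcal S_\lambda$ is soft shrinkage. This map is nonexpansive, and

$$\|\mathcal S_\lambda(z)-z\|\le\lambda\sqrt n.\tag{2.1}$$

The constants $C$ and $\rho$ may change from line to line but never depend on $k$. Until Section 5 we assume $n\ge3$ and put

$$\kappa:=n-2.$$

### 2.2 Tools on the sphere

Let $\mathbb S$ be the unit sphere of $\mathbb R^n$ and $\sigma$ its uniform probability measure. For $a,d\in\mathbb S$ with $a\neq\pm d$, define

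$$c=\langle a,d\rangle,\qquad s=\sqrt{1-c^2},\qquad M=\frac{|c|}{s},\qquad T_ad=\frac{a-cd}{s}.$$

Fix $d$ and let $a\sim\sigma$. Then $T_ad$ is uniform on $\mathbb S\cap d^\perp$ and independent of $c$. The variable $c$ has a bounded density, and $M$ has density proportional to $(1+M^2)^{-n/2}$.

Consequently $m_p:=\mathbb EM^p$ and $\mathbb Es^{-p}$ are finite for $0<p<n-1$. The substitution $M\mapsto1/M$ gives $m_\kappa=1$. Jensen's inequality then gives $m_p<1$ for $0<p<\kappa$.

Let $\mathcal F\psi(d)$ be the average of $\psi$ over $\mathbb S\cap d^\perp$. This Markov operator preserves $\sigma$, so it has norm one on every $L^q(\sigma)$.

**Lemma 2.1.** *The operator $\mathcal F^2$ has a density with respect to $\sigma$. For $\psi\ge0$,*
$$\mathcal F^2\psi\ge C^{-1}\int\psi\,d\sigma,\qquad \mathcal F^6\psi\le C\int\psi\,d\sigma .$$

*Proof.* Take $d'$ uniform on $\mathbb S\cap d^\perp$ and then $d''$ uniform on $\mathbb S\cap d'^\perp$. The latter is an $(n-2)$-sphere through $d$. Hence the angle $\theta$ between $d$ and $d''$ has density proportional to $\sin^{n-3}\theta$. By rotational symmetry about $d$, the kernel of $\mathcal F^2$ is a constant multiple of $1/\sin\theta$.

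This kernel is bounded below and belongs to $L^{3/2}(\sigma)$ in each variable. By Young's inequality, $\mathcal F^2$ maps $L^1\to L^{3/2}\to L^3\to L^\infty$. ∎

### 2.3 The measurement model

An equation is a pair $(a,\tilde b)$ with $a\in\mathbb S$ and $\tilde b=\langle a,\hat x\rangle+r$. We make three assumptions.

- **(A1)** The row $a$ has a positive Lipschitz density $\mu$ with respect to $\sigma$. Its minimum and maximum are denoted by $\mu_-$ and $\mu_+$.
- **(A2)** For some $\delta>0$, almost surely $\mathbb E[|r|^{n-1}\mid a]\le\delta^{n-1}$.
- **(A3)** For some $\varepsilon_0>0$, almost surely $\sup_t\mathbb P(|r-t|\le\varepsilon_0\mid a)\le1-\varepsilon_0$.

Assumption (A1) covers normalized Gaussian rows with any mean and any nonsingular covariance. Assumptions (A2) and (A3) cover every bounded, nonconstant noise independent of $a$, including sparse corruptions. In the *streaming model*, each iteration uses an independent copy of $(a,\tilde b)$.

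## 3 The exact method

### 3.1 The primal form of the principle

Put $x_k^*=A^Ty_k$ and $v_k=y_k-y_{k-1}$. Since $y_k$ minimizes $\tilde\Psi$ on an affine set containing $y_{k-1}$, we have $\langle Ax_k-\tilde b,v_k\rangle=0$. Equivalently,
$$\langle\tilde b,v_k\rangle=\langle x_k,x_k^*-x_{k-1}^*\rangle .$$
Let $d_k$ be the unit vector along $x_k^*-x_{k-1}^*$, and let $(a,\tilde b)$ now denote the sampled equation. After rescaling the two parameters, (1.3) asks us to minimize

$$f^*(x_k^*+\alpha a+wd_k)-\alpha\tilde b-w\langle x_k,d_k\rangle .\tag{3.1}$$

A minimizer exists when $a$ and $d_k$ are linearly independent, because $f^*$ grows quadratically. When they are parallel, (3.1) may be unbounded below, so the momentum must be dropped. We allow a tolerance $\tau\in[0,1)$ in this test. The principle itself corresponds to $\tau=0$.

**Algorithm 1** (RaSK with exact minimal dual function momentum). Set $x_0=x_0^*=d_0=0$. For $k=0,1,\dots$:

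1. Sample an equation $(a,\tilde b)$.
2. If $\langle a,x_k\rangle=\tilde b$, set $\alpha=w=0$ (*null step*).
3. Otherwise, if $d_k=0$ or $1-\langle a,d_k\rangle^2\le\tau^2$, minimize (3.1) with $w=0$ (*plain step*).
4. Otherwise, minimize (3.1) over $(\alpha,w)$ (*momentum step*).
5. Set $x_{k+1}^*=x_k^*+\alpha a+wd_k$ and $x_{k+1}=\mathcal S_\lambda(x_{k+1}^*)$. Let $d_{k+1}$ be the unit vector along $\alpha a+wd_k$, or $0$ after a null step.

Ties between minimizers are broken by any fixed measurable rule. The iteration scales with $(\hat x,\tilde b,\lambda)$, so **in the proofs of Sections 3 and 4 we normalize $\delta+\lambda=1$**.

### 3.2 The error along the momentum direction

Define the error and its *offset* by

$$u_k=x_k-\hat x,\qquad h_k=P_{d_k}u_k .$$

On exact data the offset is always zero. On noisy data it is propagated, to leading order, by the positively homogeneous map

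$$G_ah=-\frac{\langle a,h\rangle}{s}\,T_ad\qquad(h\in\mathbb Rd).$$

Note that $\|G_ah\|=M\|h\|$. In the next lemma we drop the index $k$ and use primes for $k+1$.

**Lemma 3.1.**

*(a) In a null or plain step, $\|h'\|\le|r|$ and $\|u'\|\le\|(I-P_a)u\|+2\sqrt n+|r|$. In a momentum step,*
$$\|u'\|\le\|(I-P_a)u\|+2\sqrt n+(\|h\|+|r|)/s .$$

*(b) If $d\ne0$ and $s>\tau$, then*
$$\|h'-G_ah\|\le\frac{\omega\|h\|+|r|}{s},\qquad \omega:=\min\Big\{1,\frac{2\sqrt n}{|\langle a,u\rangle-r|}\Big\}.$$

*(c) If, in addition, $\xi:=|r-\langle a,h\rangle|/s\ge\|u\|+4\sqrt n$, then $\|h'\|\ge\xi/2-\|u\|$.*

*Proof.* Every step gives $\langle a,u'\rangle=r$. If $d\neq0$ and $s>\tau$, the step is null or a momentum step, so also $\langle d,u'\rangle=\langle d,u\rangle$. In that case the projection $P$ onto $\operatorname{span}\{a,d\}$ satisfies

$$Pu'=h+G_ah+\frac rsT_ad,\qquad \|h+G_ah\|=\frac{\|h\|}{s}.\tag{3.2}$$

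(a) In a momentum step, $(I-P)(x^{*\prime}-x^*)=0$. By (2.1),
$$\|(I-P)u'\|\le\|(I-P)u\|+2\sqrt n\le\|(I-P_a)u\|+2\sqrt n .$$
Now add the bound on $\|Pu'\|$ from (3.2). For the other steps, use $P_a$ in place of $P$ and note that $h'\in\{0,ra\}$.

(b) In a null step, $h'=0$ and $\omega=1$, so the claim holds. In a momentum step, $\langle x'-x,d\rangle=0$. Hence (2.1) and nonexpansiveness give

$$|\langle d',d\rangle|\le\frac{2\sqrt n}{\|x^{*\prime}-x^*\|}\le\frac{2\sqrt n}{\|x'-x\|}.\tag{3.3}$$

Since $\|x'-x\|\ge|\langle a,u\rangle-r|$, we get $|\langle d',d\rangle|\le\omega$. The vector $d'$ lies in the plane with orthonormal basis $d,T_ad$, so $\|P_{d'}-P_{T_ad}\|\le\omega$. The claim follows from (3.2), since $h'=P_{d'}Pu'$ and $G_ah=P_{T_ad}(h+G_ah)$.

(c) By (3.2), $\|u'\|\ge\xi$, so $\|x'-x\|\ge4\sqrt n$. The step is therefore not null, and (3.3) gives $|\langle d',T_ad\rangle|\ge1/2$. Thus $\|h'\|=|\langle d',Pu'\rangle|\ge\xi/2-\|h\|$. ∎

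### 3.3 The invariant measure

The exponent $\kappa$ comes from the fact that $M^\kappa$ is the Jacobian of $T_a$. Define a measure $\nu$ on $\mathbb R^n\setminus\{0\}$ by

$$\int F\,d\nu=\int_{\mathbb S}\int_0^\infty F(Rd)\,\kappa R^{-\kappa-1}\,dR\,d\sigma(d).$$

**Lemma 3.2.** *For every fixed $a\in\mathbb S$ and every even measurable $\psi\ge0$,*
$$\int M^\kappa\,\psi(T_ad)\,d\sigma(d)=\int\psi\,d\sigma.\tag{3.4}$$
*Outside a null set, $G_a$ is an involution, and it preserves $\nu$.*

*Proof.* Both integrands are even, so we may work modulo sign. Write $d=\cos\theta\,a+\sin\theta\,z$ with $\theta\in(0,\pi/2)$ and $z\in\mathbb S\cap a^\perp$. Then $d\sigma$ is proportional to $\sin^\kappa\theta\,d\theta\,dz$. Also $M=\cot\theta$, and $T_a$ acts by $(\theta,z)\mapsto(\pi/2-\theta,-z)$. Identity (3.4) follows from
$$\cot^\kappa\theta\,\sin^\kappa\theta=\sin^\kappa(\pi/2-\theta).$$

For $0<|c|<1$ we have $\langle a,T_ad\rangle=s$, $T_aT_ad=\operatorname{sign}(c)d$ and $\langle a,G_ah\rangle=-\langle a,h\rangle$. These give $G_aG_ah=h$.

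For even $F$, the substitution $R'=MR$ and (3.4) give $\int F\circ G_a\,d\nu=\int F\,d\nu$. Since $G_a$ is odd, the image of $\nu$ is symmetric, and so it equals $\nu$. ∎

Lemma 3.2 holds for each row separately. This is why the row distribution cannot affect the exponent.

## 4 Convergence analysis

### 4.1 The streaming model

Throughout this subsection, (A1)–(A3) hold and $\tau=0$. For even $\psi$ and $0<p<n-1$, define

$$K_p\psi(d)=\int M^p\psi(T_ad)\,\mu(a)\,d\sigma(a).$$

For functions $F$ on $\mathbb R^n$, define $QF(h)=\int F(G_ah)\,\mu(a)\,d\sigma(a)$.

**Lemma 4.1.** *For $0<p<n-1$ there is a positive, even, Lipschitz function $\phi_p$ on $\mathbb S$ such that $V_p(h):=\|h\|^p\phi_p(h/\|h\|)$ has the following properties.*

*(a) If $p<\kappa$, then $QV_p\le\rho V_p$ for some $\rho<1$.*

*(b) If $p>\kappa$, then $QV_p\ge\rho V_p$ for some $\rho>1$.*

*(c) $QV_\kappa=V_\kappa$.*

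*Proof.* Since $QV_p(h)=\|h\|^pK_p\phi_p(h/\|h\|)$, it suffices to study $K_p$. On nonnegative functions, $\mu_-m_p\mathcal F\le K_p\le\mu_+m_p\mathcal F$. Lemma 2.1 gives

$$C^{-1}\int\psi\,d\sigma\le K_p^6\psi\le C\int\psi\,d\sigma\qquad(\psi\ge0).\tag{4.1}$$

For a rotation $O$, the substitution $a\mapsto Oa$ and (A1) give

$$\|(K_p\psi)\circ O-K_p(\psi\circ O)\|_\infty\le C\|O-I\|\,\|\psi\|_\infty.\tag{4.2}$$

In particular, $K_p$ preserves Lipschitz functions.

(a) Put $q=\kappa/p>1$. By (3.4), each map $\psi\mapsto M^p\psi(T_a\,\cdot)$ is an isometry on even functions in $L^q(\sigma)$. Splitting $\mu=\mu_-+(\mu-\mu_-)$ gives
$$\|K_p\|_{L^q\to L^q}\le\mu_-m_p+1-\mu_-<1 .$$
By (4.1), $K_p^N1\to0$ uniformly. Choose $N$ with $K_p^N1\le\frac12$, and set $\phi_p=\sum_{j=0}^{N-1}K_p^j1$. Then $K_p\phi_p\le\phi_p-\frac12$, which proves (a).

(b) The integral $I_N(p)=\int K_p^N1\,d\sigma$ is the $p$-th moment of a product of $N$ multipliers, so it is log-convex in $p$. By (3.4), $I_N(\kappa)=1$, and by (a), $I_N(\kappa/2)\to0$. Hence $I_N(p)\to\infty$ for $p>\kappa$. By (4.1), $K_p^N1\ge2$ for some $N$. The same definition of $\phi_p$ now gives $K_p\phi_p\ge\phi_p+1$.

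(c) By (3.4), $K:=K_\kappa$ preserves integrals. The lower bound in (4.1) therefore gives $\|K^6v\|_1\le(1-C^{-1})\|v\|_1$ for even $v$ of mean zero. Together with the upper bound in (4.1), this yields

$$\sum_{j\ge0}\|K^jv\|_\infty\le C\|v\|_\infty.\tag{4.3}$$

Taking $v=K1-1$ shows that $K^j1$ converges uniformly to a fixed point $\phi_\kappa$ of integral one. It is positive by (4.1).

The function $\psi=\phi_\kappa\circ O-\phi_\kappa$ has mean zero, so $\psi=\sum_{j\ge0}K^j(\psi-K\psi)$. By (4.2), $\|\psi-K\psi\|_\infty\le C\|O-I\|$. Now (4.3) shows that $\phi_\kappa$ is Lipschitz. ∎

We next compare the true offset with $g_k:=G_ah_k$, where $a$ is the row sampled at iteration $k$.

**Lemma 4.2.** *For $0<p<n-1$ there are $\eta\in(0,p)$, $\rho<1$ and $C$, depending only on $n,p,\mu$, such that*

$$\mathbb E_k\|h_{k+1}-g_k\|^p+\mathbb E_k|V_p(h_{k+1})-V_p(g_k)|\le C(1+\|h_k\|)^{p-\eta},\tag{4.4}$$

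$$\mathbb E_k\big(\|h_{k+1}\|^p+\|g_k\|^p\big)\le C(1+\|h_k\|)^p,\tag{4.5}$$

$$\mathbb E_k\|u_{k+1}\|^p\le\rho\|u_k\|^p+C(1+\|h_k\|)^p.\tag{4.6}$$

*Proof.* If $d_k=0$, then $g_k=0$ and $\|h_{k+1}\|\le|r|$, so (4.4) and (4.5) are immediate. Otherwise we use Lemma 3.1(b). By (A2), $\mathbb E_k(|r|/s)^p\le C$.

Put $H=\|h_k\|$ and suppose $H\ge1$. Since $\|u_k\|\ge H$, the event
$$\{|\langle a,u_k\rangle|\le2\sqrt H\}\cup\{|r|>\sqrt H\}$$
has conditional probability at most $CH^{-1/2}$. Outside it, $\omega\le CH^{-1/2}$. The variable $1/s$ has bounded moments of some order larger than $p$. Hölder's inequality therefore gives $\mathbb E_k(\omega/s)^p\le CH^{-\eta}$ for some $\eta>0$. For $H<1$ we use $\omega\le1$. This bounds the first term of (4.4), and (4.5) follows.

Let $p_1=\min(p,1)$. Considering separately whether or not $\|z'-z\|\le\|z\|/2$, we obtain

$$|V_p(z')-V_p(z)|\le C\|z'-z\|^{p_1}\big(\|z'-z\|+\|z\|\big)^{p-p_1}.\tag{4.7}$$

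Hölder's inequality then bounds the second term of (4.4), with a smaller $\eta$.

Finally, $\mu\ge\mu_-$ implies $\mathbb E_k\|(I-P_a)u_k\|^p\le\rho_1\|u_k\|^p$ with $\rho_1<1$. Lemma 3.1(a) and the inequality $(x+y)^p\le(1+\epsilon)x^p+C_\epsilon y^p$ give (4.6). ∎

**Theorem 4.1.** *Consider Algorithm 1 in the streaming model, with any $\lambda\ge0$.*

*(a) If $0<p<n-2$, there are $\rho<1$ and $C$, depending only on $n,p,\mu$, such that*
$$\mathbb E\|x_k-\hat x\|^p\le\rho^k\|\hat x\|^p+C(\delta+\lambda)^p.\tag{4.8}$$

*(b) If $p>n-2$, there is $\rho>1$ such that $\liminf_k\rho^{-k}\,\mathbb E\|x_k-\hat x\|^p>0$.*

*Proof.* (a) Lemma 4.1(a) and (4.4) give

$$\mathbb E_kV_p(h_{k+1})\le\rho V_p(h_k)+C,\qquad\rho<1.\tag{4.9}$$

Since $h_0=0$, we have $\sup_k\mathbb E\|h_k\|^p\le C$. Iterating (4.6) and undoing the normalization proves (4.8).

(b) We first show that

$$\inf_{k\ge2}\mathbb P(\|h_k\|\ge H)>0\quad\text{for every }H.\tag{4.10}$$

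By (A3), $\mathbb P(d_k\ne0)\ge\varepsilon_0$ for $k\ge1$. By (a), there is $L$ such that $\mathbb P(d_k\ne0,\ \|u_k\|\le L)\ge\varepsilon_0/2$ for all $k\ge1$. On this event, the next equation satisfies
$$0<s\le\epsilon\quad\text{and}\quad|r-\langle a,h_k\rangle|>\varepsilon_0$$
with conditional probability at least $\varepsilon_0\mu_-\sigma(s\le\epsilon)$. For small $\epsilon$, Lemma 3.1(c) then gives $\|h_{k+1}\|\ge H$. This proves (4.10).

By Jensen's inequality we may assume $p<n-1$. Lemma 4.1(b) and (4.4) give

$$\mathbb E_kV_p(h_{k+1})\ge\rho V_p(h_k)-C,\qquad\rho>1.\tag{4.11}$$

Hence $Y_k=(V_p(h_k)-C/(\rho-1))_+$ satisfies $\mathbb EY_{k+1}\ge\rho\,\mathbb EY_k$. By (4.10), $\mathbb EY_2>0$. The claim follows because $\|u_k\|\ge\|h_k\|$. ∎

To determine the tail itself, we need a uniqueness property of $\nu$.

**Lemma 4.3.** *Let $\nu'$ be a $Q$-invariant measure on $\mathbb R^n\setminus\{0\}$ with $\nu'(\|z\|>R)\le CR^{-\kappa}$ for all $R>0$. Then $\nu'$ is a multiple of $\nu$.*

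*Proof.* Let $Q_0$ be the kernel $Q$ for $\mu\equiv1$. It multiplies the radius by a copy of $M$ and independently moves the direction according to $\mathcal F$. Moreover, $\mu_-Q_0\le Q\le\mu_+Q_0$. By Lemma 2.1, $\nu'=\nu'Q^2$ has a density $D$ with respect to $\nu$. By Lemma 3.2, $Q$ is symmetric with respect to $\nu$, so $QD=D$ almost everywhere.

Put $\bar D(y)=\int D(e^yd)\,d\sigma(d)$. The hypothesis gives $\int_j^{j+1}\bar D\le C$ for every real $j$. The density of $\log M$ is at most $Ce^{-|y|}$. With independent copies $M_i$ of $M$, Lemma 2.1 therefore gives, for almost every $z$,
$$D(z)\le\mu_+^6Q_0^6D(z)\le C\,\mathbb E\bar D\big(\log(\|z\|M_1\cdots M_6)\big)\le C .$$

Now let $v$ be any bounded function with $Qv=v$ almost everywhere, and let $\bar v$ be its essential supremum. Choose $z_j$ with $Q^2v(z_j)=v(z_j)\to\bar v$, and put $t_j=\|z_j\|$. By Lemma 2.1, with $d\sim\sigma$ independent of $M_1,M_2$,
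$$0\le\mathbb E\big[\bar v-v(t_jM_1M_2d)\big]\le C\big(\bar v-Q^2v(z_j)\big)\to0 .$$
The vector $M_1M_2d$ has a positive density. Along a subsequence, it follows that

$$v(t_jz)\to\bar v\quad\text{for almost every }z.\tag{4.12}$$

Since $Q$ commutes with dilations, we may take $v=D(\theta\,\cdot)-D$ for any $\theta>0$. Then $D(\theta^Nt_jz)-D(t_jz)\to N\bar v$ for every $N$. As $D$ is bounded, $\bar v\le0$. Replacing $\theta$ by $1/\theta$ shows that $D$ is dilation invariant. Finally, (4.12) with $v=D$ shows that $D$ is constant. ∎

By a *limit law* we mean a weak limit point of $\frac1N\sum_{k<N}\operatorname{Law}(u_k,h_k)$ as $N\to\infty$. Limit laws exist by Theorem 4.1(a).

**Theorem 4.2.** *Let $(u,h)$ be distributed according to any limit law. There is $C_*\in(0,\infty)$ such that*

$$\lim_{t\to\infty}t^{n-2}\,\mathbb P\big(\|h\|>t,\ h/\|h\|\in B\big)=C_*\,\sigma(B)\tag{4.13}$$

*for every Borel set $B\subset\mathbb S$ with $\sigma(\partial B)=0$. Moreover,*

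$$C_*\le\liminf_{t\to\infty}t^{n-2}\,\mathbb P(\|u\|>t)\le\limsup_{t\to\infty}t^{n-2}\,\mathbb P(\|u\|>t)<\infty.\tag{4.14}$$

*Proof.* Along a further subsequence, the averaged laws of $(u_k,h_k,g_k,u_{k+1},h_{k+1})$ converge to the law of a vector $(u,h,g,u',h')$. This vector has the following properties.

- The pairs $(u,h)$ and $(u',h')$ have the same law, and $\|h\|\le\|u\|$.
- Given $(u,h)$, the vector $g$ has law $Q(h,\cdot)$, because $Q$ preserves bounded continuous functions.
- Inequalities (4.4)–(4.6) and (4.9) hold conditionally on $(u,h)$. To see this, multiply by a nonnegative, compactly supported continuous function of $(u_k,h_k)$ and apply Fatou's lemma.
- $\mathbb E\|u\|^p<\infty$ for $p<\kappa$.

*Step 1: an upper bound for the offset.* Put $W=V_\kappa$. By (4.4), $W(h')-W(g)$ is integrable. Denote its mean by $J$, and define
$$\Gamma=\min(W,1)-Q\min(W,1).$$
This function is continuous. It is positive away from the origin by strict Jensen's inequality: $QW=W$, and $W(G_az)$ falls on each side of $1$ with positive probability. Since $\Gamma\le Q(W-1)_+$, we also have $\Gamma(z)\le C\min(1,\|z\|^{\kappa+1/2})$.

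Homogeneity and equality of the laws of $h$ and $h'$ give

$$t^\kappa\,\mathbb E\,\Gamma(h/t)=\mathbb E\big[\min(W(h'),t^\kappa)-\min(W(g),t^\kappa)\big].\tag{4.15}$$

The right side is bounded in $t$ and tends to $J$ by dominated convergence. Since $\Gamma$ is bounded below on $\{1\le\|z\|\le2\}$, summing over dyadic shells gives

$$\mathbb P(\|h\|>t)\le Ct^{-\kappa}\qquad(t>0).\tag{4.16}$$

*Step 2: the limiting tail.* Let $\nu_t=t^\kappa\operatorname{Law}(h/t)$ on $\mathbb R^n\setminus\{0\}$. By (4.16), every sequence $t\to\infty$ has a subsequence along which $\nu_t$ converges vaguely to some $\nu'$ with $\nu'(\|z\|>R)\le CR^{-\kappa}$. The same bound shows that integrals converge for all continuous $F$ with $|F(z)|\le C\min(1,\|z\|^{\kappa+1/2})$.

Let $F$ be Lipschitz with compact support in $\mathbb R^n\setminus\{0\}$. Then $QF$ belongs to this class, and
$$\int(F-QF)\,d\nu_t=\mathbb E\big[t^\kappa\big(F(h'/t)-F(g/t)\big)\big].$$
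The integrand tends to zero pointwise. It vanishes unless $\|h'\|+\|g\|\ge t/C$, so it is dominated by $C\|h'-g\|(\|h'\|+\|g\|)^{\kappa-1}$. By (4.4), (4.5) and Hölder's inequality, this bound has conditional mean at most $C(1+\|h\|)^{\kappa-\eta/\kappa}$, which is integrable.

Thus $\nu'$ is $Q$-invariant, and Lemma 4.3 gives $\nu'=C_*\nu$. By (4.15), $C_*=J/\int\Gamma\,d\nu$, independently of the subsequence. This proves (4.13) with $C_*\ge0$.

*Step 3: positivity of $C_*$.* Take $\eta$ from (4.4) with $p=\kappa$, and set $U=W-C_1V_{\kappa-\eta}$. For large $C_1$, (4.4) and (4.9) give an $H_0$ such that
$$\mathbb E[U(h')\mid u,h]\ge U(h)+1\quad\text{when }\|h\|\ge H_0 .$$
Let $C_2=\max_{\|z\|\le H_0}U(z)$, $Z=(U(h)-C_2)_+$ and $Z'=(U(h')-C_2)_+$. Then $\mathbb E[Z'\mid u,h]\ge Z+\mathbf 1_{Z>0}$. Since $\mathbb E\min(Z',t)=\mathbb E\min(Z,t)$, splitting at $Z=t$ gives
$$\mathbb P(0<Z\le t)\le t\,\mathbb P(Z>t)+\mathbb E\big[(Z'-t)_+\mathbf 1_{Z\le t}\big].$$

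Put $\theta=1+1/(2\kappa)$. Using $(Z'-t)_+\le t^{1-\theta}Z'^{\,\theta}$ and (4.5) with $p=\kappa+\frac12$, we bound the last term by
$$Ct^{1-\theta}\,\mathbb E\big[(1+Z)^\theta\mathbf 1_{Z\le t}\big].$$
If $C_*=0$, then $\mathbb P(Z>t)=o(1/t)$, and both terms tend to zero. Hence $Z=0$ almost surely, so $h$ is bounded. This contradicts (4.10), which passes to the limit law because $\{\|h\|\ge H\}$ is closed.

*Step 4: the full error.* The lower bound in (4.14) follows from $\|u\|\ge\|h\|$. For the upper bound, put
$$\Phi(y)=\min(y^{\kappa-1/2},y^{\kappa+1/2}),\qquad X=\|u\|/t,\qquad Y=(1+\|h\|)/t .$$
Applying (4.6) with both exponents gives, for some $\rho'<1$,
$$\mathbb E[\Phi(\|u'\|/t)\mid u,h]\le\min_{p=\kappa\pm1/2}(\rho X^p+CY^p)\le\rho'\Phi(X)+C'\Phi(Y).$$
The second inequality follows by considering $Y\le\epsilon X$ and $Y>\epsilon X$ for a small fixed $\epsilon$. Since $\mathbb E\Phi(X)<\infty$, we may take expectations and rearrange. With (4.16), this gives
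$$\mathbb P(\|u\|>t)\le\mathbb E\Phi(X)\le C\,\mathbb E\Phi(Y)\le Ct^{-\kappa}.\qquad∎$$

**Remark 4.1.**

(a) By (4.14) and Fatou's lemma, the moment of order $n-2$ is unbounded in $k$. Thus $\sup_k\mathbb E\|x_k-\hat x\|^p<\infty$ exactly when $p<n-2$. The mean-square horizon is finite exactly when $n\ge5$.

(b) If $\mu$ is concentrated near $d$, the one-step amplification $K_p1(d)$ can be arbitrarily large. The weight $\phi_p$ accounts for the compensation in later steps. The constants in (4.8) do depend on $\mu$.

(c) For $\lambda=0$, the horizon in (4.8) is $O(\delta^p)$. For $\lambda>0$, we do not prove that it vanishes as $\delta\to0$.

### 4.2 Extensions to finite linear systems

Draw an infinite sequence of independent equations satisfying (A1)–(A3), with $|r_i|\le\delta$. Fix the first $m$ of them and let Algorithm 1 sample uniformly from these. Below, $\mathbb E$ refers only to the sampling, and "almost surely" refers to the data.

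**Theorem 4.3.**

*(a) Let $0<p<n-2$ and $\tau\in(0,1)$. Almost surely, for all large $m$, estimate (4.8) holds simultaneously for all $\hat x$, all $\lambda\ge0$ and all noise vectors with $\|r\|_\infty\le\delta$. Its constants depend only on $n,p,\mu$, and not on $\tau$ or $m$.*

*(b) Let $p>n-2$. There are $\tau_0>0$ and $\rho>1$ such that, almost surely, for all large $m$ and all $\tau\in[0,\tau_0]$,*
$$\liminf_k\rho^{-k}\,\mathbb E\|x_k-\hat x\|^p>0 .$$

*Proof.* We may assume $p<n-1$. Fix $p'\in(p,n-1)$, $\epsilon>0$, and a continuous cutoff $\zeta:[0,1]\to[0,1]$ that vanishes near zero. The four functions
$$\zeta(s)M^p\phi_p(T_ad),\qquad\zeta(s)s^{-p'},\qquad s^p,\qquad(2-|c|/\epsilon)_+$$
are continuous on $\mathbb S\times\mathbb S$. Their averages over the first $m$ rows therefore converge almost surely, uniformly in $d$. The second limit is at most $C$, independently of $\zeta$, and the fourth is at most $C\epsilon$.

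Suppose $d_k\neq0$ and put $H=\|h_k\|$. On $\{s>\tau\}$, Lemma 3.1(b) and (4.7) give
$$|V_p(h_{k+1})-V_p(g_k)|\le Cs^{-p}(1+\omega H)^{p_1}(1+H)^{p-p_1}.$$
If $|\langle a,u_k\rangle|\ge\epsilon\|u_k\|$, then $\omega H\le C/\epsilon$. For large $m$, the remaining rows form a fraction at most $C\epsilon$. Hölder's inequality gives

$$\mathbb E_k\big[\zeta(s)\mathbf 1_{s>\tau}|V_p(h_{k+1})-V_p(g_k)|\big]\le C\epsilon^{1-p/p'}(1+H)^p+C_\epsilon(1+H)^{p-p_1}.\tag{4.17}$$

(a) Take $\zeta=1$ on $[\tau,1]$. For large $m$, the first average is at most $\rho\phi_p(d)$, where $\rho<1$ does not depend on $\zeta$. Steps with $s\le\tau$ or $d_k=0$ have $\|h_{k+1}\|\le1$. For small $\epsilon$, (4.17) therefore gives (4.9). The second and third averages give (4.6). We conclude as in Theorem 4.1(a). The argument used only the rows and the bound $|r_i|\le1$, so it holds simultaneously as claimed.

(b) Choose $\zeta=0$ on $[0,\tau_1]$ and $\zeta=1$ on $[2\tau_1,1]$. For small $\tau_1$ and large $m$, Lemma 4.1(b) shows that the first average is at least $\rho\phi_p(d)$ with $\rho>1$. For $\tau\le\tau_1$ and small $\epsilon$, (4.17) gives (4.11), with constants independent of $m$ and $\tau$.

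It remains to show that $\mathbb EY_2>0$. By (4.10), an independent pair of equations produces $Y_2>0$ with positive probability when $\tau=0$. For some $\tau_0\in(0,\tau_1]$, this remains true if we also require the sine of the angle between the two rows to exceed $\tau_0$. For such a pair, the first two steps are the same for all $\tau\le\tau_0$. Almost surely, one of the pairs with indices $(2j-1,2j)$ has these properties. Once $m\ge2j$, the algorithm samples this pair first with probability $m^{-2}$. ∎

Stability cannot be extended to arbitrary matrices, even in high dimension.

**Corollary 4.1.** *Let $n\ge3$, $\lambda\ge0$, $\hat x\in\mathbb R^n$ and $\delta>0$. There are a matrix with unit rows and full column rank, and a noise vector with $\|r\|_\infty\le\delta$, for which the mean-square error of Algorithm 1 with $\tau=0$ grows at least exponentially.*

*Proof.* Apply Theorem 4.3(b) with $p=2$ in the first three coordinates. Append $n-3$ exact equations whose rows are the remaining coordinate vectors. With probability $(m/(m+n-3))^k$, the first $k$ iterations avoid the appended rows and reproduce the three-dimensional iteration. Since $\rho$ does not depend on $m$, we can choose $m$ with $\rho m/(m+n-3)>1$. ∎

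## 5 Gaussian equations with longer memory

Let $\lambda=0$, $n\ge2$ and $1\le\ell\le n-1$. We now minimize $\tilde\Psi$ over the span of the new coordinate and the last $\ell$ dual steps, using all available steps at the start. The equations are independent, with
$$a\sim N(0,I_n),\qquad\tilde b=\langle a,\hat x\rangle+\delta\xi,$$
where $\xi\sim N(0,1)$ is independent of $a$. Rescaling an equation does not change the iterates, so we leave the rows unnormalized.

The optimality conditions show that both $\nabla\tilde\Psi(y_k)$ and $\nabla\tilde\Psi(y_{k+1})$ are orthogonal to $v_{k-\ell+1},\dots,v_k$. Subtracting, we find that $x_{k+1}-x_k$ is orthogonal to the previous $\ell$ primal steps. It is almost surely nonzero. It is parallel to the unit vector $d_{k+1}$ obtained by orthogonalizing the new row against those steps.

Put $\beta_k=\langle u_k,d_k\rangle$ and $B_k=(\beta_{k-\ell+1},\dots,\beta_k)$. Then $B_k$ lists the coordinates of the error $u_k$ in the remembered directions.

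**Theorem 5.1.**

*(a) If $2\ell<n$, then $B_k$ converges in total variation to $\delta\mathcal N/\chi_{n-2\ell}$. Here $\mathcal N\sim N(0,I_\ell)$, and $\chi_{n-2\ell}$ is an independent chi variable with $n-2\ell$ degrees of freedom.*

*(b) If $2\ell\ge n$, then $\|x_k-\hat x\|\to\infty$ in probability.*

*(c) If $n>2\ell+2$, then*
$$\lim_{k\to\infty}\mathbb E\|x_k-\hat x\|^2=\frac{n\,\delta^2}{n-2\ell-2}.$$
*Otherwise the limit is infinite.*

*Proof.* Scale so that $\delta=1$. Let $k\ge\ell$, and let $a^\perp$ be the component of the new row orthogonal to the remembered directions. The sampled equation reads
$$\sum_{j=k-\ell+1}^k\langle a,d_j\rangle\beta_j+\|a^\perp\|\,\beta_{k+1}=\xi .$$
Therefore

$$\beta_{k+1}=\sqrt{1+\|B_k\|^2}\;S_k,\tag{5.1}$$

where $S_k$ is independent of the past and is distributed as a standard normal variable divided by an independent $\chi_{n-\ell}$.

Put $D(B)=(1+\|B\|^2)^{-(n-\ell)/2}$. The product of $D(B)$ and the conditional density of the next value $\beta$ is a constant multiple of
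$$(1+\|B\|^2+\beta^2)^{-(n-\ell+1)/2}.$$
This expression is symmetric in its $\ell+1$ variables. Integrating out the oldest one shows that $D$ is an invariant density for the Markov chain $B_k$. It is integrable on $\mathbb R^\ell$ exactly when $n>2\ell$. Also, the $\ell$-step transition density is everywhere positive.

(a) After normalization, $D$ is the density of $\mathcal N/\chi_{n-2\ell}$. Doob's theorem [21] states that a Markov chain with an invariant probability and mutually equivalent $\ell$-step transition laws converges to that probability in total variation from every initial state. This proves (a).

(b) First we show that no invariant probability exists. It would have a density $D_1$. For $\epsilon>0$, the function $\min(D_1,\epsilon D)$ is subinvariant and integrable, hence invariant. Thus $(D_1-\epsilon D)_+$ is invariant. By positivity of the $\ell$-step density, it is either zero almost everywhere or positive almost everywhere. The second case is impossible because $D$ is not integrable. Hence $D_1\le\epsilon D$ for every $\epsilon>0$, a contradiction.

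By (5.1), the squared coordinates of $B_k$ evolve under independent, identically distributed monotone maps of the form
$$\Lambda(z)=\big(z_2,\dots,z_\ell,(1+z_1+\dots+z_\ell)S^2\big).$$
After $j$ steps they dominate a vector with the law of $\Lambda_1\circ\dots\circ\Lambda_j(0)$. This last sequence increases in $j$. Its boundedness is a tail event, since each $\Lambda_i$ almost surely preserves both boundedness and unboundedness. If it were bounded almost surely, its limit would give an invariant probability for $B_k$, after taking square roots and attaching independent signs. It is therefore unbounded almost surely, and $\|u_k\|\ge\|B_k\|\to\infty$ in probability.

(c) Let $n>2\ell+2$. Second moments are finite during the initial steps, and (5.1) gives
$$\mathbb E\beta_{k+1}^2=\frac{1+\mathbb E\|B_k\|^2}{n-\ell-2}.$$
Since $\ell<n-\ell-2$, it follows that $\mathbb E\beta_k^2\to1/(n-2\ell-2)$.

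Given the past, $d_{k+1}$ is uniform on the unit sphere of the orthogonal complement of the remembered directions. Hence
$$\mathbb E\|u_{k+1}\|^2=\Big(1-\frac1{n-\ell}\Big)\mathbb E\|u_k\|^2+\frac{\mathbb E\|B_k\|^2}{n-\ell}+\mathbb E\beta_{k+1}^2 .$$
Passing to the limit gives the stated formula. If $n\le2\ell+2$, the limit is infinite by (a), (b) and Fatou's lemma. ∎

**Remark 5.1.** On exact Gaussian data, memory improves the contraction factor from $1-1/n$ to $1-1/(n-\ell)$. On noisy data, stability requires $\ell<n/2$. Memory can therefore increase the contraction per step by less than a factor of two before the iterates diverge.

## 6 Conclusion

The exact minimal dual function principle turns even bounded noise into a power-law error. Its exponent is $n-2$ because the $(n-2)$-th power of the noise multiplier is the Jacobian of the update of the momentum direction. This gives a finite mean-square horizon in every dimension $n\ge5$ under (A1)–(A3). Corollary 4.1 shows that no such guarantee holds for all matrices, so a bound of that generality requires modifying the principle, as the majorant in [1] does.

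Three questions remain open. We do not know whether Theorem 4.3(a) holds with $\tau=0$, or whether the horizon vanishes with $\delta$ when $\lambda>0$. We also do not know whether the exponent $n-2\ell$ persists for non-Gaussian rows when $\ell\ge2$.
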